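# Irreversible Maneuvers of a Dubins Robot in Tight Circumnavigation of Group Objects: A Sharp Threshold on the Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar robot moves forward at a constant speed, cannot turn with a radius less than $R_{\min}$, and must keep a distance of at least $d_0$ from given objects. Can it make a maneuver that it survives but can never undo? We answer this question for $d_0\ge R_{\min}$, assuming only that the free space has a bounded boundary. For a connected component of the free space, let $\nu$ be the number of its holes plus the maximal number of non-overlapping $R_{\min}$-discs in it. If $\nu=0$, endless motion is impossible. If $\nu=1$, the states with an endless past and an endless future form two classes, each mutually reachable, with no passage between them. If $\nu\ge2$, every state with an endless future can be steered to every state with an endless past. In a bounded component, these transfers take a time at most proportional to the area of its $R_{\min}$-neighborhood. The threshold is sharp: for every $d_0<R_{\min}$, finitely many pointwise objects can form a trap that the robot can enter and stay in forever, but cannot leave.

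## I. Introduction

Patrolling, inspection and surveillance often require a robot to orbit a group of objects at a prescribed distance $d_0$. If the robot has no reverse gear and a limited turning rate, the equidistant curve of the group may be impossible to trace. Parts of it may also lead into narrow caves.

Chernov and Matveev [1] study this situation for the Dubins car [2], with a margin $d_0$ greater than the minimal turning radius $R_{\min}$. They keep the robot out of narrow caves, partly because a wrong decision may be irreversible. This leads them to the *fences*, which are loops obtained by rolling a disc along the equidistant curve. The robot is to trace the fence that surrounds its initial location.

Their precaution raises a question. Which decisions are in fact irreversible? A cave may certainly be fatal. But if the robot enters a cave and survives, can it always come back? Can it pass to another fence, or change the direction of circumnavigation?

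Previous work on curvature-constrained motion mostly treats one query at a time. Fortune and Wilfong [3] decide in exponential time whether two given states can be joined amid polygons. Agarwal, Raghavan and Tamaki [4] and Boissonnat and Lazard [5] compute short paths between two given states amid *moderate* obstacles, whose boundaries bend no more sharply than the robot can turn. Global descriptions are known for convex polygons. There, certain pockets cannot be left [6], and Ahn, Cheong, Matoušek and Vigneron [7] determine all reachable locations, with the final heading left free. Abrahamsen and Thorup [8] compute the largest subset of a region whose boundary has bounded convex curvature, and use a margin of at least the turning radius to make that boundary trackable. Controllability has also been studied on surfaces without obstacles [9].

The underlying geometric fact is the Pestov–Ionin theorem [10], [11]: a simple closed curve of curvature at most 1 surrounds a unit disc. Ceylan [12] proved that it surrounds two disjoint open unit discs if its diameter is at least 4.

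This paper determines the mutual reachability of all states that lie on two-sided endless trajectories, provided that $d_0\ge R_{\min}$ and the free space has a bounded boundary. The headings are prescribed, and the free space may be nonconvex, multiply connected and nonsmooth. The answer depends on a single integer. We also show that the bound on $d_0$ cannot be relaxed. To our knowledge, no such classification was available even for disjoint moderate obstacles in a bounded room. The results concern the existence of maneuvers; we do not design a sensor-based controller.

Section II states the problem, and Section III presents the main results. Section IV contains geometric preliminaries, and Sections V–VII give the proofs.

We use the following conventions and notations:

- $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$;
- $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm;
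- discs are closed unless said to be open;
- a *unit arc* is an arc of a circle of radius 1, possibly reduced to a point;
- the length of a set is its one-dimensional Hausdorff measure;
- $C$ denotes absolute constants, which may differ from line to line.

## II. Problem of irreversible maneuvers

We choose the units so that the speed and $R_{\min}$ equal 1. A *trajectory* is then a curve $\gamma$ such that
$$\gamma'=e(\theta),\qquad |\theta'|\le1\ \text{ a.e.},\tag{2.1}$$
where the *heading* $\theta$ is a real-valued Lipschitz function. Its curvature is $\kappa=\theta'$.

The objects occupy a set $D$. A trajectory is *safe* if it lies in the *free space*
$$F=\{z:\operatorname{dist}(z,D)\ge d_0\}.$$

A *state* $\xi$ consists of a location in $F$ and a unit velocity. The state $-\xi$ has the same location and the opposite velocity. We write $\xi\to\eta$ if a safe trajectory leads from $\xi$ to $\eta$, and $\xi\leftrightarrow\eta$ if also $\eta\to\xi$. By time reversal, $\xi\to\eta$ is equivalent to $-\eta\to-\xi$.

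**Definition II.1.** A state $\xi$ is *viable* if a safe trajectory defined on $[0,\infty)$ starts from it. It is *backward viable* if $-\xi$ is viable, and *perpetual* if it is both viable and backward viable. A *loop* is a periodic safe trajectory, possibly with self-intersections.

All states of a loop $\Gamma$ are mutually reachable, so the symbols $\to$ and $\leftrightarrow$ also apply to loops. The reversed loop is denoted by $-\Gamma$. The fences of [1] are loops.

**Definition II.2.** A *zone* $X$ is a connected component of $F$. An *island* of $X$ is a bounded connected component of $\mathbb R^2\setminus X$. A *turning disc* is a unit disc contained in $X$. We put
$$\nu(X)=\#\{\text{islands}\}+\max\#\{\text{turning discs with pairwise disjoint interiors}\}.$$
For a bounded zone, $M(X)$ is the area of its 1-neighborhood.

The robot never leaves its zone. The problem is to describe the relation $\to$ on the perpetual states of a zone.

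## III. Assumptions and main results

**Assumption III.1.** The set $D$ is nonempty and closed, and $\partial F$ is bounded.

**Assumption III.2.** $d_0\ge1$, that is, $d_0\ge R_{\min}$.

Both assumptions hold in [1]. Every compact convex workspace is also the free space of a scene that satisfies them. By Assumption III.1, an unbounded zone contains the exterior of a disc, so it has $\nu=\infty$.

The first result shows that the robot can survive forever as soon as it can touch its own track once.

**Theorem III.1.** *Let Assumptions III.1 and III.2 hold. For a state $\xi$ in a zone $X$, the following are equivalent:*

*a) $\xi$ is viable;*

*b) some safe trajectory from $\xi$ visits a location twice;*

*c) a loop can be reached from $\xi$.*

*There is an absolute constant $C_0$ such that, for bounded $X$, these are also equivalent to:*

*d) some safe trajectory from $\xi$ lasts for the time $C_0M(X)$.*

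*If $X$ is bounded and these statements hold, a loop of length at most $CM(X)$ can be reached within the time $CM(X)$.*

The next theorem is the main result.

**Theorem III.2.** *Let Assumptions III.1 and III.2 hold, and let $X$ be a zone.*

*i) If $\nu(X)=0$, no state in $X$ is viable.*

*ii) If $\nu(X)=1$, the perpetual states in $X$ split into two nonempty classes $E_+$ and $E_-=-E_+$. Any two states of one class can be steered to each other, and no safe trajectory leads from one class to the other. Every viable state in $X$ can be steered to all states of at least one class.*

*iii) If $\nu(X)\ge2$, then $X$ contains perpetual states, and every viable state in $X$ can be steered to every backward viable state in $X$.*

*If $X$ is bounded, all these transfers can be made within the time $CM(X)$.*

For circumnavigation this has the following meaning.

**Corollary III.1.** *Let Assumptions III.1 and III.2 hold, and let $\Gamma$ be a loop, for example a fence, in a zone $X$.*

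*i) A state in $X$ can be steered to $\Gamma$ or to $-\Gamma$ if and only if it is viable.*

*ii) If $\Gamma\to\xi$ and $\xi$ is viable, then $\xi\to\Gamma$.*

*iii) $\Gamma\to-\Gamma$ if and only if $\nu(X)\ge2$.*

By ii), a departure from a fence is irreversible only when it is fatal. This property needs the full strength of Assumption III.2.

**Theorem III.3.** *For every $d_0\in(0,1)$, there are a finite set $D$ and loops $\Gamma_0,\Gamma_1$ such that $\Gamma_0$ encircles $D$ and $\Gamma_0\to\Gamma_1$, but $\Gamma_1\not\to\Gamma_0$.*

Theorems III.1–III.3 are proved in Sections V–VII, respectively.

## IV. General geometric preliminaries

The first two lemmas hold for arbitrary trajectories.

**Lemma IV.1.** *Let $\gamma$ be a trajectory.*

*i) If $0<|t-t_0|\le\pi/2$, then $\gamma(t)\ne\gamma(t_0)$, and $\gamma(t)$ lies in neither open unit disc tangent to $\gamma$ at $\gamma(t_0)$. Hence it lies on no circle of radius less than 1 tangent to $\gamma$ at $\gamma(t_0)$.*

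*ii) If $t_1<t_2<t_3$ and $\theta(t_2)-\theta(t_i)\ge\pi$ for $i=1,3$, then $\gamma([t_1,t_3])$ has diameter at least 4.*

*Proof.* i) Let $t_0=0$, $\gamma(0)=0$, $\theta(0)=0$ and $\gamma=(x,y)$. Then $|x|\ge\sin|t|$ and $|y|\le1-\cos t$. So $x^2+(1-|y|)^2\ge1$.

ii) We may assume that $\theta$ is maximal at $t_2$ and that $\theta(t_2)=\pi/2$. Shrink the interval so that $\theta\ge-\pi/2$ on it, with equality at both ends. Then $x'=\cos\theta\ge|(\sin\theta)'|$, and the total variation of $\sin\theta$ is at least 4. ∎

A *monogon* is a trajectory of finite positive length whose end locations coincide. It is *simple* if it has no other self-intersections. By Lemma IV.1(i), every monogon is longer than $\pi/2$. So every non-injective trajectory contains a simple monogon.

We need the Pestov–Ionin lemma on a covering surface. Let $\Sigma$ be the plane or the universal cover of a punctured plane. In the latter case, discs and trajectories in $\Sigma$ are lifts of those that avoid the puncture. In both cases $\Sigma$ is homeomorphic to the plane.

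Let a trajectory $\gamma$ trace a part of the boundary of a Jordan domain $\Omega\subset\Sigma$. For an inner parameter $t$, let $\Delta(t)$ be the largest disc in $\overline\Omega$ tangent to $\gamma$ at $\gamma(t)$. Its radius is positive. If the radius is less than 1, then $\Delta(t)$ has a *second contact* with $\partial\Omega$. Otherwise, by Lemma IV.1(i) and compactness, it could be enlarged.

**Lemma IV.2.** *Let $\gamma([t_0,t_1])\subset\partial\Omega$. Suppose that either $\gamma$ is a simple monogon, or $\gamma$ is injective and both its ends lie on the boundary of a disc $\Delta\subset\overline\Omega$. Then $\overline\Omega$ contains a unit disc tangent to $\gamma$ at $\gamma(t)$ for some $t\in(t_0,t_1)$.*

*Proof.* We follow the halving argument of [10], as presented in [7], [11]. Suppose that all $\Delta(t)$ have radii less than 1. Let $t$ be the midpoint of $[t_0,t_1]$. We claim that $\Delta(t)$ has a second contact on $\gamma([t_0,t_1])$. This is clear for a monogon.

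In the other case, let a second contact $z$ lie off this arc. The chords $[\gamma(t),z]$ and $[\gamma(t_0),\gamma(t_1)]$ are crosscuts of $\Omega$ with interlaced ends. So they cross at an inner point of both, and they are not collinear. The discs $\Delta$ and $\Delta(t)$ intersect, so their union projects injectively to the plane.

The power of a point with respect to $\partial\Delta$, minus its power with respect to $\partial\Delta(t)$, is an affine function. It is nonnegative on the first chord and nonpositive on the second. Hence it vanishes on both, and so identically. Thus $\Delta(t)=\Delta$, and $\gamma(t_0)$ is a second contact. The claim follows.

Now replace $\Delta$ by $\Delta(t)$, and $[t_0,t_1]$ by the interval between $t$ and this contact. The new interval is at most half as long. After finitely many steps we contradict Lemma IV.1(i). ∎

From here to the end of Section VI, Assumption III.2 is used only through the following property:

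**(P)** The set $F$ is closed, and its complement is a union of open unit discs.

Open unit discs disjoint from $F$ are called *forbidden*. The next lemma says that no forbidden disc can be hit by a sharply curved arc that moves toward its concave side with its ends in $F$.

**Lemma IV.3.** *Let $A(\lambda)$, $\lambda\in[\lambda_0,\lambda_1]$, be a continuous family of circular arcs with ends in $F$, and let $A(\lambda_0)\subset F$. Let the centers $c(\lambda)$ and the radii $\rho(\lambda)\in[0,1)$ be Lipschitz. Suppose that, for almost all $\lambda$ with $\rho>0$,*
$$\langle\dot c,w\rangle+\dot\rho\le0\quad\text{whenever }|w|=1\text{ and }c+\rho w\in A(\lambda).\tag{4.1}$$
*Then $A(\lambda)\subset F$ for all $\lambda$.*

*Proof.* Let $b$ be the center of a forbidden disc. Put $m(\lambda)=\operatorname{dist}(b,A(\lambda))$ and $\bar\rho=\max\rho<1$. The function $m$ is continuous, and $m(\lambda_0)\ge1$.

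Suppose that $\bar\rho<m(\lambda)<1$. The point of the arc nearest to $b$ is not an end, since the ends lie in $F$. So it is the nearest point of the whole circle. As $m>\rho$, the point $b$ lies outside this circle, and $m=|b-c|-\rho$. With $w=(b-c)/|b-c|$, inequality (4.1) gives
$$\dot m=-\langle\dot c,w\rangle-\dot\rho\ge0.$$
Thus $m$ is locally nondecreasing wherever $\bar\rho<m<1$. So it never drops below 1. ∎

**Lemma IV.4.** *Let $\gamma$ be a safe trajectory. Suppose that an arc of radius less than 1 in $F$ leaves $\gamma(t_0)$ with the velocity $\gamma'(t_0)$, turns left, and ends at $y\ne\gamma(t_0)$. Then one of the following holds:*

*i) for all $t\le t_0$, the point $y$ lies in the open unit disc tangent to $\gamma$ at $\gamma(t)$ on the left;*

*ii) at the last time $t_*<t_0$ when this inclusion fails, $\gamma$ can be safely continued to $y$ by a unit arc of positive length.*

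*The same is true with "right" in place of "left".*

*Proof.* Suppose that i) fails. For $t\in(t_*,t_0]$, let $A(t)$ be the left-turning arc that leaves $\gamma(t)$ with the velocity $\gamma'(t)$ and ends at $y$. Its radius and center are
$$\rho=\frac{|y-\gamma|^2}{2\langle y-\gamma,n(\theta)\rangle}\in(0,1),\qquad c=\gamma+\rho\,n(\theta).$$
Its points are $c+\rho w$, where $w=\sin\chi\,e(\theta)-\cos\chi\,n(\theta)$ and $0\le\chi\le\chi_y<2\pi$. Since $\dot c=(1-\rho\kappa)e(\theta)+\dot\rho\,n(\theta)$, for $\chi>0$ we have
$$\langle\dot c,w\rangle+\dot\rho=(1-\cos\chi)\Big[(1-\rho\kappa)\cot\frac\chi2+\dot\rho\Big].$$

This expression vanishes at $\chi_y$, because $y$ stays on the circle. The bracket decreases in $\chi$, because $1-\rho\kappa>0$. So the expression is nonnegative along the arc, and (4.1) holds in reversed time. By Lemma IV.3, $A(t)\subset F$.

By Lemma IV.1(i), $y\ne\gamma(t_*)$. Hence, as $t\downarrow t_*$, the arcs $A(t)$ converge to the required unit arc. ∎

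We now come to the main tool. Let $\alpha$ and $\beta$ be safe trajectories with $\alpha(0)=\beta(0)$. Each is defined on $[0,\infty)$ or on a nondegenerate compact interval starting at 0.

A *link at* $(s,u)$ is a circular arc in $F$ that leaves $\alpha(s)$ with the velocity $-\alpha'(s)$ and arrives at $\beta(u)$ with the velocity $\beta'(u)$. It is a *unit link* if it is a unit arc, and a *sharp link* if its radius is less than 1. A common point $\alpha(s)=\beta(u)$ counts as a sharp link of radius 0.

A unit link lets the robot pass from the reversed $\alpha$ to $\beta$. We look for one by sliding a doubly tangent circle out of the corner. This resembles the tracing of a medial axis in [8], but our curves may cross each other and themselves.

**Lemma IV.5.** *There are $\Lambda\in[0,\infty]$, continuous nondecreasing functions $s(\lambda),u(\lambda)\ge0$ with $s+u=\lambda$, and a continuous family of sharp links $A(\lambda)$ at $(s(\lambda),u(\lambda))$, $0\le\lambda<\Lambda$, with the following properties. The family starts from the point $\alpha(0)$. For a suitable choice of the headings, $|\theta_\beta(u)-\theta_\alpha(s)|<\pi$ along it. Moreover, one of the following holds:*

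*a) $\Lambda<\infty$, and there is a unit link at the limit $(s(\Lambda),u(\Lambda))$;*

*b) $\Lambda<\infty$, there is a sharp link at this limit, and $s(\Lambda)$ or $u(\Lambda)$ is the final time of its trajectory;*

*c) $\Lambda=\infty$.*

*Suppose in addition that each of $\alpha,\beta$ is finite or eventually periodic, and that no unit link exists at any $(s,u)$. Then in case c) both $s$ and $u$ tend to infinity.*

*Proof.* If $\alpha'(0)=-\beta'(0)$, then a) holds with $\Lambda=0$. Otherwise put
$$\psi=\frac{\theta_\alpha(s)+\theta_\beta(u)}2,\qquad\omega=\frac{\theta_\beta(u)-\theta_\alpha(s)}2,$$
and choose the headings so that $|\omega(0,0)|<\pi/2$. Where $|\omega|<\pi/2$, define
$$G=\langle\beta(u)-\alpha(s),e(\psi)\rangle,\qquad r=\frac{\langle\beta(u)-\alpha(s),n(\psi)\rangle}{2\cos\omega}.$$
Let $W$ be the set of $(s,u)$ where $|\omega|<\pi/2$ and $|r|<1$.

*Step 1: the curve $(s(\lambda),u(\lambda))$.* In $W$, the function $G$ is locally Lipschitz, and almost everywhere on each coordinate line
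$$\partial_sG=-(1-r\kappa_\alpha)\cos\omega,\qquad\partial_uG=(1+r\kappa_\beta)\cos\omega.$$
Locally, these derivatives are respectively negative and positive, and bounded away from zero. So the zero set of $G$ in $W$ is locally the graph of an increasing bi-Lipschitz function.

We follow this graph from $(0,0)$, with the parameter $\lambda=s+u$, over the maximal interval $[0,\Lambda)$. The functions $s$ and $u$ are locally bi-Lipschitz. Hence the chain rule holds almost everywhere, and
$$\mu:=(1-r\kappa_\alpha)\dot s=(1+r\kappa_\beta)\dot u>0.$$

*Step 2: the links.* Since $G=0$, we have $\beta-\alpha=2r\cos\omega\,n(\psi)$, that is,
$$c:=\alpha+r\,n(\theta_\alpha)=\beta-r\,n(\theta_\beta).$$
Differentiation gives
$$\dot c=\mu e(\theta_\alpha)+\dot r\,n(\theta_\alpha)=\mu e(\theta_\beta)-\dot r\,n(\theta_\beta).$$
It follows that
$$\dot r=\mu\tan\omega,\qquad\dot c=\frac{\mu}{\cos\omega}\,e(\psi).\tag{4.2}$$

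Put $\rho=|r|$ and $\varepsilon=\operatorname{sgn}r$, and consider the arc
$$A(\lambda)=\{c+\rho w:\ |w|=1,\ \langle w,e(\psi)\rangle\le-\varepsilon\sin\omega\}.$$
It leaves $\alpha(s)$ with the velocity $-\alpha'(s)$ and arrives at $\beta(u)$ with the velocity $\beta'(u)$. It depends continuously on $\lambda$, and reduces to a point when $r=0$. For $r\ne0$, (4.2) gives on this arc
$$\langle\dot c,w\rangle+\dot\rho=\frac{\mu}{\cos\omega}\big(\langle w,e(\psi)\rangle+\varepsilon\sin\omega\big)\le0.$$
By Lemma IV.3, $A(\lambda)\subset F$.

*Step 3: the alternatives.* Let $\Lambda<\infty$. By monotonicity, $(s,u)$ has a limit. If the limit lies in $W$, the curve could be continued unless b) holds. Otherwise, $\cos\omega\to0$ or $|r|\to1$. We have
$$|\beta-\alpha|\le2\cos\omega,\qquad|\alpha'+\beta'|=2\cos\omega.\tag{4.3}$$
So if $\cos\omega\to0$, the limit gives a unit link reduced to a point. In the remaining case, the arcs $A(\lambda)$ converge to a unit link.

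*Step 4: the last claim.* Suppose that $\Lambda=\infty$ and $u\to u_*<\infty$; the case of bounded $s$ is symmetric. Then $s\to\infty$, and $\alpha$ is eventually periodic. So its set of states is compact.

If $\liminf\cos\omega=0$, then by (4.3) this set contains $(\beta(u_*),-\beta'(u_*))$. That gives a unit link, contrary to the hypothesis. Hence $\tan\omega$ is bounded. Also,
$$\int(1-r\kappa_\alpha)\,ds=\int\mu\,d\lambda=\int(1+r\kappa_\beta)\,du\le2u_*.$$
By (4.2), $r$ tends to a limit $r_*$. The last estimate then gives $r_*\theta_\alpha(s)=s+o(s)$. This is impossible, since $\theta_\beta(u)$ is bounded and $|\theta_\beta-\theta_\alpha|<\pi$. ∎

## V. Proof of Theorem III.1

It suffices to prove Theorems III.1 and III.2 for bounded zones. Indeed, let $X$ be unbounded. Choose a disc of radius $\ell$, centered at the origin, whose interior contains $\partial F$ and the locations under consideration. Intersect $F$ with the concentric disc of radius $\ell+4$. This preserves (P) and turns $X$ into a bounded zone with $\nu\ge2$.

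The states under consideration remain viable if they were viable before. This is because a trajectory that reaches the distance $\ell+2$ from the origin can circle there forever. The same applies to backward viability.

From now on, $X$ is bounded and $M=M(X)\ge\pi$.

**Lemma V.1.** *Every safe monogon has a subarc that can be closed into a loop by a unit arc.*

*Proof.* Let $\gamma:[0,L]\to F$ be the monogon. Apply Lemma IV.5 to $\alpha(s)=\gamma(L-s)$ and $\beta(u)=\gamma(u)$. By Lemma IV.1(i), there is no sharp link when $0<L-s-u\le\pi/2$. Hence $\Lambda\le L-\pi/2$, and case a) occurs. The unit link closes the subarc $\gamma([u,L-s])$ into a loop. ∎

**Lemma V.2.** *There is an absolute constant $\delta>0$ with the following property. Let $\gamma$ be safe on $[t_1-1,t_2+1]$, where $t_2\ge t_1+2$, and let*
$$|\gamma(t_1)-\gamma(t_2)|+|\gamma'(t_1)-\gamma'(t_2)|\le\delta.$$
*Then, at some time $t\le t_2$, the trajectory can be safely continued by a unit arc to a location visited before the time $t$.*

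*Proof.* Let $\gamma(t_2)=0$ and $\gamma'(t_2)=(1,0)$. For small $\delta$, each piece $\gamma([t_i-1,t_i+1])$ is the graph of a function $f_i$ over an interval containing $[-\frac14,\frac14]$. By Lemma IV.1(i), for $|x|\le\frac14$ we have
$$|f_i(x)|\le1-\sqrt{1-x^2}+O(\delta)<\tfrac1{20}.$$

We claim that every point $z$ between the two graphs with $|z|\le\frac1{20}$ lies in $F$. Otherwise, a forbidden disc contains $z$. Shrinking it toward $z$ gives an open disc of diameter $\frac15$ that contains $z$ and misses both graphs. This disc lies in the strip $|x|\le\frac14$, and hence between the graphs. But their vertical distance is less than $\frac1{10}$. This proves the claim.

If $f_1(0)=0$, the lemma holds with $t=t_2$. Let, for instance, $f_1(0)>0$. Inflate a disc tangent to $\gamma$ at the origin from above until it first meets the graph of $f_1$, at a point $y=\gamma(t_1')$. Its radius is $O(\delta)$, and it lies between the graphs. So it lies in $F$.

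Now apply Lemma IV.4 with $t_0=t_2$. Its alternative i) fails at $t=t_1'$. Hence ii) holds, with $t_*>t_1'$. ∎

*Proof of Theorem III.1.* The implications c)⇒a)⇒d) are evident, and b)⇒c) follows from Lemma V.1.

By comparing volumes, any family of states in $X$ whose mutual distances exceed $\delta$ has at most $CM$ members. Hence, if $C_0$ is large enough, a trajectory as in d) satisfies the hypothesis of Lemma V.2 at two of the times $1,3,5,\dots$. This gives b).

The two lemmas add only two unit arcs to a part of this trajectory. The bounds on time and length follow. ∎

## VI. Proofs of Theorem III.2 and Corollary III.1

We first construct some trajectories and loops. The next lemma is familiar for moderate obstacles [4], [5]. We prove it under (P) alone.

**Lemma VI.1.** *Let $\sigma$ be a unit-speed curve in $F$ whose sufficiently short subarcs are shortest paths in $F$. Then $\sigma$ is a trajectory.*

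*Proof.* Consider such a subarc of length at most $\frac12$. We claim that it lies in every unit disc $B$ containing its ends. Let $B$ be centered at the origin, and suppose the contrary.

Then a piece $\sigma_1$ joins two distinct points of $\partial B$ and otherwise lies outside $B$. Its radial projection covers the minor arc $A$ between these points. So $A$ is strictly shorter than $\sigma_1$, and therefore meets a forbidden disc, with some center $b$.

This disc misses the ends of $A$, so its whole trace on $\partial B$ lies in $A$. Since $A$ is short, $1<|b|<2$, and $b/|b|\in A$. Thus $\sigma_1$ contains a point $\varrho\,b/|b|$ with $1\le\varrho\le\frac32$. That point lies in the forbidden disc. This contradiction proves the claim.

For close $t_1<t_2<t_3$, the point $\sigma(t_2)$ therefore lies in both unit discs whose boundaries pass through $\sigma(t_1)$ and $\sigma(t_3)$. So the triangle with these three vertices is obtuse at $\sigma(t_2)$, and its circumradius is at least 1. By the law of sines, its angles at $\sigma(t_1)$ and $\sigma(t_3)$ do not exceed $\arcsin\frac{t_3-t_2}2$ and $\arcsin\frac{t_2-t_1}2$, respectively.

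Hence the direction angle of $\sigma(t')-\sigma(t)$, $t<t'$, is locally $\frac12$-Lipschitz in each of $t$ and $t'$. Its limit $\theta(t)$ on the diagonal is 1-Lipschitz, and $\sigma'=e(\theta)$. ∎

We shall use three standard facts about planar continua:

- the boundary of each complementary component of a continuum is connected [14];
- a continuum of finite length is locally connected, and any two of its points are joined in it by a rectifiable arc [13];
- a locally connected continuum that separates two points contains a Jordan curve that separates them [14, §61].

**Lemma VI.2.** *i) The zone $X$ has finitely many islands, and each contains a forbidden disc.*

*ii) Any two points of $X$ are joined by a safe trajectory of length at most $CM$.*

*iii) Any two points $p,q$ in different components of $\mathbb R^2\setminus X$ are separated by a simple loop in $X$ of length at most $CM$.*

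*Proof.* i) An island $V$ is not contained in $F$, since otherwise $X\cup V$ would be a larger connected subset of $F$. So $V$ meets a forbidden disc, and hence contains it. The islands lie in a bounded set, so their number is finite.

ii) Group the forbidden discs according to the cell of a square grid of side $\frac14$ that contains their centers. The union of a group is star-shaped with respect to every point of some disc of radius $\frac12$, and lies in the concentric disc of radius 2. So its boundary is a Lipschitz radial graph of length at most $C$.

These boundaries cover $\partial F\supset\partial X$, and at most $CM$ of them meet $X$. Thus $\partial X$ has length at most $CM$. Also $\operatorname{diam}X\le M$, because $X$ is connected.

Join the given points by a segment. Whenever it is about to enter a complementary component $V$, go instead along $\partial V$ to the last point of the segment in $\overline V$. The resulting path lies in $X$ and contains an arc of length at most $CM$ between the given points. A shortest path in $X$ therefore exists, and it is a trajectory by Lemma VI.1.

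iii) The boundary of the component containing $p$ separates $p$ from $q$. So it contains a Jordan curve of length at most $CM$ that separates them.

Among the closed curves in $X$ with different winding numbers about $p$ and $q$, take a shortest one. It is simple, since otherwise it would split into two shorter closed curves, one of which has the same property. Its short subarcs are shortest paths in $F$. By Lemma VI.1, it is a loop. ∎

In each island, fix the center $p_j$ of a forbidden disc, $j=1,\dots,h$. The *index* of a loop $\Gamma$ in $X$ is the vector
$$\operatorname{ind}\Gamma=(\operatorname{rot}\Gamma,w_1,\dots,w_h).$$
Here $2\pi\operatorname{rot}\Gamma$ is the increment of the heading over a period, and $w_j$ is the winding number about $p_j$. Clearly $\operatorname{ind}(-\Gamma)=-\operatorname{ind}\Gamma$. A simple loop has $\operatorname{rot}\Gamma=\pm1$.

**Lemma VI.3.** *Let $\Gamma_1,\Gamma_2$ be loops in $X$, and suppose that there is no $k>0$ with $\operatorname{ind}\Gamma_1=-k\operatorname{ind}\Gamma_2$. Then $\Gamma_1\leftrightarrow\Gamma_2$. In each direction, the loops are joined by a safe trajectory of length at most $CM$.*

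*Proof.* The hypothesis is symmetric, so it suffices to prove $\Gamma_1\to\Gamma_2$. Let $y$ be a point of $\Gamma_1\cup\Gamma_2$ farthest from the origin. We may assume that $y\in\Gamma_2$; otherwise we pass to the pair $(-\Gamma_2,-\Gamma_1)$ and reverse time.

*Step 1: the location $y$ can be reached from $\Gamma_1$.* This is trivial if $y\in\Gamma_1$. Otherwise $\Gamma_1$ has winding number zero about $y$.

By Lemma VI.2(ii), take a trajectory $\beta$ from a point of $\Gamma_1$ to $y$. Let $\alpha$ run along $-\Gamma_1$ from the same point. If some unit link exists, the robot uses it and then follows $\beta$ to $y$.

If none exists, Lemma IV.5 leaves only case b), because $\beta$ is finite. So a sharp link leads from $\Gamma_1$ to $y$, and Lemma IV.4 applies. In its case i), the point $y$ lies strictly on the same side of all oriented tangent lines of $\Gamma_1$. Then the winding number about $y$ is nonzero, which is false. So case ii) holds, and $y$ is reached.

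*Step 2: the corner at $y$ can be removed.* Consider the trajectory that has run along $\Gamma_1$ since time $-\infty$ and then arrives at $y$. Let $\alpha$ be its time reversal, starting at $y$. Let $\beta$ run along $\Gamma_2$ from $y$. Any unit link proves that $\Gamma_1\to\Gamma_2$.

Suppose that none exists. By Lemma IV.5, the family $A(\lambda)$ is defined for all $\lambda\ge0$, and $s,u\to\infty$. The headings of $\alpha$ and $\beta$ differ by less than $\pi$ along this family.

Moreover, the closed curve formed by $\alpha([0,s])$, $A(\lambda)$ and the reversed $\beta([0,u])$ contracts in $X$ as $\lambda\downarrow0$. The arc $A(\lambda)$ has length at most $2\pi$ and lies at a distance of at least 1 from $p_j$. So the increments of the polar angle about $p_j$ along $\alpha([0,s])$ and $\beta([0,u])$ differ by at most $2\pi$.

If $L_i$ is the period of $\Gamma_i$, it follows that the vector
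$$\frac{s}{L_1}\operatorname{ind}(-\Gamma_1)-\frac{u}{L_2}\operatorname{ind}\Gamma_2$$
remains bounded. Since $s,u\to\infty$, either both indices vanish or one is a negative multiple of the other. Both cases contradict the hypothesis.

Off the two loops, the constructed trajectory uses only a part of the path from Lemma VI.2(ii) and at most two unit arcs. This gives the length bound. ∎

The next lemma describes the room needed for a reversal. Its proof does not use (P). Part i) rests on a version of Ceylan's theorem [12] for curves with self-intersections, which is proved along the way.

**Lemma VI.4.** *Let $\Gamma$ be a simple loop in $X$ such that $\Gamma\to-\Gamma$.*

*i) If $X$ has no islands, it contains two turning discs with disjoint interiors.*

*ii) If $X$ has exactly one island and $\Gamma$ surrounds it, then $X$ contains a turning disc.*

*Proof.* Let $\gamma:\mathbb R\to X$ be a trajectory that follows $\Gamma$ near $-\infty$ and $-\Gamma$ near $+\infty$.

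i) After a reflection, we may assume that $\Gamma$ runs counterclockwise. Then the heading of $\gamma$ tends to $-\infty$ at both ends. By Lemma IV.1(ii), we can choose coordinates so that $\gamma$ has a point $a$ with abscissa at least 2 and a point $b$ with abscissa at most $-2$.

Let $P$ be a simple polygon containing $X$ in its interior. The ordinate axis cuts $P$ into finitely many pieces, whose adjacency graph is a tree. So some crosscut $I$ on this axis divides the interior of $P$ into two Jordan domains $P_a\ni a$ and $P_b\ni b$. We claim that $\overline{P_a}$ contains a unit disc.

Let $a=\gamma(t_a)$, and let $J\ni t_a$ be the maximal open interval on which $\gamma$ stays in $P_a$. Suppose first that $\gamma$ is not injective on $\overline J$. This is always so for unbounded $J$, since the tails of $\gamma$ are periodic. Then $\overline{P_a}$ contains a simple monogon together with its inside, and Lemma IV.2 proves the claim.

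Otherwise, $\gamma(\overline J)$ and a part of $I$ bound a Jordan domain $\Omega\subset P_a$. If the disc $\Delta(t_a)\subset\overline\Omega$ has radius at least 1, the claim holds. If its radius is smaller, it misses $I$, because $\operatorname{dist}(a,I)\ge2$. Its second contact then lies on $\gamma(J)$. Lemma IV.2, applied to the arc between the two contacts, proves the claim again.

Likewise, $\overline{P_b}$ contains a unit disc. Thus $P$ contains two unit discs with disjoint interiors. Since $X$ is a continuum with connected complement, such polygons $P$ exist in every neighborhood of $X$. Passing to the limit gives the required discs in $X$.

ii) Let $p$ be a point of the island, and let $\Sigma$ be the universal cover of $\mathbb R^2\setminus\{p\}$. As $\Gamma$ is simple and surrounds $p$, its preimage in $\Sigma$ is a single unbounded curve. Both tails of a lift of $\gamma$ run along this curve toward the same end. So the lift is not injective, and it contains a simple monogon. Let $\Omega\subset\Sigma$ be the inside of this monogon.

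Any point of $\mathbb R^2\setminus(X\cup\{p\})$ is the start of a path that avoids $X$ and $p$ and tends to $p$ or to infinity. A lift of such a path leaves every compact subset of $\Sigma$ and does not meet $\partial\Omega$. Hence it cannot start in $\Omega$. So $\overline\Omega$ projects into $X$, and Lemma IV.2 gives a turning disc. ∎

*Proof of Theorem III.2.* i) Suppose that a viable state exists. By Theorem III.1, $X$ contains a simple monogon. As there are no islands, its inside lies in $X$. Lemma IV.2 gives a turning disc, contrary to $\nu(X)=0$.

Now let $\nu(X)\ge1$. Then $X$ contains a simple loop $\Gamma$ of length at most $CM$. If there is an island, take a loop around it by Lemma VI.2(iii). Otherwise take the boundary of a turning disc.

Since $\operatorname{ind}\Gamma\ne0$, no vector is a negative multiple of both $\operatorname{ind}\Gamma$ and $\operatorname{ind}(-\Gamma)$. So Lemma VI.3 gives
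$$\Gamma_1\leftrightarrow\Gamma\quad\text{or}\quad\Gamma_1\leftrightarrow-\Gamma\qquad\text{for every loop }\Gamma_1\text{ in }X.\tag{6.1}$$
By Theorem III.1 and time reversal, every viable state can therefore be steered to $\Gamma$ or $-\Gamma$. Every backward viable state can be reached from one of them.

ii) By Lemma VI.4, neither $\Gamma\to-\Gamma$ nor $-\Gamma\to\Gamma$ holds. So a perpetual state $\xi$ is reached from the same one of these two loops that it reaches. The classes $E_\pm=\{\xi:\xi\leftrightarrow\pm\Gamma\}$ have all the required properties.

iii) Remove from $F$ the interiors of at most two non-overlapping turning discs, so that the remainder $X'$ of $X$ has at least two islands. This preserves (P). The set $X'$ is connected, because it retains the boundary circles of these discs. So it is a zone of the new free space, and $M(X')\le M$.

Fix two islands of $X'$. By Lemma VI.2(iii), a simple loop $\Gamma'$ in $X'$ surrounds the first. If it also surrounds the second, let $\Gamma''$ be a simple loop separating the two islands. Otherwise, let $\Gamma''$ be a simple loop surrounding the second.

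Orient both loops counterclockwise. Their indices in $X'$ are different and have the same first entry 1, so they are not proportional. Lemma VI.3, applied in $X'$, gives
$$\Gamma'\leftrightarrow\Gamma''\leftrightarrow-\Gamma'.$$
Together with (6.1) for $\Gamma_1=\Gamma'$ and time reversal, this yields $\Gamma\leftrightarrow-\Gamma$. This proves iii).

Each transfer above uses a bounded number of loops and connecting trajectories, all of length at most $CM$. No loop has to be traced for more than one period at a time. The time bound follows. ∎

*Proof of Corollary III.1.* The states of $\Gamma$ are perpetual, so $\nu(X)\ge1$. If $\nu(X)=1$, the loops $\Gamma$ and $-\Gamma$ belong to different classes. Claims i) and iii) now follow from Theorem III.2. In ii), the state $\xi$ is perpetual and reachable from $\Gamma$. So it can be steered back to $\Gamma$, by either ii) or iii) of that theorem. ∎

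## VII. Proof of Theorem III.3

The trap is a round room with a tangential entrance. Let $B$ be the unit disc centered at the origin, and put
$$K=B\cup\{(x,-1):x\le0\}.$$
Let $\Gamma_1$ be the circle $\partial B$, traced counterclockwise.

The disc of radius $d_0$ centered at $(-2\sqrt{d_0},\,d_0-1)$ touches both $B$ and the ray. Let $T$ be the closed curvilinear triangle enclosed between these three sets. It lies in the strip
$$-1\le y\le-1+H,\qquad H=\frac{2d_0}{1+d_0}<1.\tag{7.1}$$

Every point outside $X_0=K\cup T$ lies in an open disc of radius $d_0$ that misses $K$. The set $X_0$ has no bounded complementary components. Its only unit disc is $B$, because $X_0$ lies in the strip $|y|\le1$ and meets the line $y=1$ only at $(0,1)$.

Choose finite sets $D_k\subset[-9,9]^2$ that lie at a distance greater than $d_0$ from $K$ and converge, in the Hausdorff metric, to
$$\{z\in[-9,9]^2:\operatorname{dist}(z,K)\ge d_0\}.$$
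Let $F_k$ be their free spaces. Then $K\subset F_k$, and every limit point of the sets $F_k\cap[-5,5]^2$ lies in $X_0$.

Let $\Gamma_0$ be a large circle around $[-9,9]^2$. From $\Gamma_0$, the robot can get onto the ray far from the objects and follow it to $\Gamma_1$. So $\Gamma_0\to\Gamma_1$ for every $k$. We show that $\Gamma_1\not\to\Gamma_0$ for all large $k$.

*Step 1: passage to a limit.* Suppose the contrary. Then, for infinitely many $k$, there is a trajectory $\gamma_k:(-\infty,0]\to F_k$ that follows $\Gamma_1$ near $-\infty$ and first reaches the line $x=-\frac52$ at time 0.

These trajectories stay within a distance $o(1)$ of $X_1=X_0\cap\{x\ge-\frac52\}$. The diameter of $X_1$ is $1+\frac{\sqrt{29}}2<4$. The heading $\theta_k(t)$ tends to $-\infty$ as $t\to-\infty$. So, for large $k$, Lemma IV.1(ii) shows that $\theta_k$ never decreases by $\pi$.

A subsequence converges, locally in $C^1$, to a trajectory $\gamma:(-\infty,0]\to X_1$ such that
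$$\gamma(0)=(-\tfrac52,-1),\qquad\gamma'(0)=(-1,0),\qquad\theta(t')\ge\theta(t)-\pi\ \text{ for }t<t'.\tag{7.2}$$

*Step 2: motion outside $B$.* On a time interval spent outside $B$, the trajectory lies in the strip (7.1). On any subinterval where $\sin\theta$ keeps its sign, $\cos\theta$ therefore varies by at most $H$.

If the heading is horizontal at some moment of the interval, it follows that $|\cos\theta|\ge1-H$ throughout. If it is never horizontal, $\sin\theta$ keeps its sign on the whole interval. In both cases, the headings lie in a closed arc shorter than $\pi$. So the robot drifts in a fixed direction at a speed bounded away from zero. As $X_1$ is bounded, the time interval is bounded.

In particular, there is a last time $t_1<0$ with $\gamma(t_1)\in B$. By (7.2) and the above,
$$\gamma(t_1)\in\partial B\cap T,\qquad\cos\theta(t_1)<0.\tag{7.3}$$

*Step 3: $\gamma(t)\in B$ for all $t\le t_1$.* Otherwise, by Step 2, some finite piece of $\gamma$ has both ends on $\partial B$ and all its other points outside $B$.

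If this piece is not injective, it contains a simple monogon. If it is injective, then together with one of the arcs of $\partial B$ it bounds a Jordan domain whose closure contains $B$. In both cases, Lemma IV.2 gives a unit disc in $X_0$ that passes through a point outside $B$. No such disc exists.

*Step 4: the contradiction.* On $(-\infty,t_1]$, the bounded function $f=|\gamma|^2$ satisfies
$$f''\ge2(1-|\gamma|)\ge0.$$
So it is convex, and hence nondecreasing. If $f(t_2)<1$ for some $t_2$, then $f''$ has a positive lower bound on $(-\infty,t_2]$, which contradicts boundedness.

Thus $\gamma$ traces $\partial B$ up to the time $t_1$. By the last inequality in (7.2), it does so counterclockwise. Since $T$ lies below the abscissa axis, this gives $\cos\theta(t_1)>0$, contrary to (7.3). So $D=D_k$ has the required properties for all large $k$. ∎
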